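# The Noise-Free Multi-armed Bandit Game at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $T$-round, $K$-armed bandit game in which an adaptive adversary must leave one arm lossless. Writing the minimax loss as $\min\{T,K-1\}-D$, we determine the deficit $D$ up to a factor $1+o(1)$ as $K\to\infty$, however $T$ depends on $K$. The deficit peaks in a window of width $\sqrt K$ around $T=K$, where we find its limiting profile. We also determine exactly, for all $K$, $T$ and $m$, the minimax probability of making at least $m$ mistakes.

**Keywords:** Online learning · Bandit problem · Minimax strategy

## 1 Introduction

This paper concerns the adversarial bandit problem of Auer et al. [1] under the promise that some arm never has a loss. A player who abandons every arm that shows a loss loses at most $\min\{T,K-1\}$ with $K$ arms and $T$ rounds. The question is how much a better player can save against an adaptive adversary. We call this saving the *deficit* $D$.

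Nakamura, Helmbold and Warmuth [4] introduced the game and constructed an adversary that forces loss $K-1-O(1/T)$. Their explicit bound of this form assumes $T\ge K(K-1)/2$ and leaves a deficit of order $K^3/T$. Their journal version [5] allows $\alpha$ lossless arms and shows that the minimax expected number of mistakes is $K-\alpha-\Theta(1/T)$. This settles the order in $T$ for a fixed number of arms. For shorter horizons, the loss guaranteed by the main theorem of [4] is at most $\ln K+2\sqrt T$ (Remark 7), far below $\min\{T,K-1\}$. Filmus et al. [3] compare adaptive and oblivious adversaries in the related setting of realizable classification with bandit feedback.

We give an adversary that forces loss at least $\min\{T,K-1\}-2\sqrt K$ for all $K$ and $T$, and we prove that it is asymptotically optimal, including the leading constant of the deficit, at every horizon. The main result is Theorem 14. It contains the following cases as $K\to\infty$.

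| Horizon | Deficit, up to a factor $1+o(1)$ |
|---|---|
| $T=K^{\theta+o(1)}$, $0<\theta<1$, $1/(1-\theta)\notin\mathbb Z$ | $\lceil 1/(1-\theta)\rceil\,T/K$ |
| $T\sim cK$, $0<c<1$ | $\ln K\int_0^c\frac{du}{(1-u)\ln(1/u)}$ |
| $T=K-\Delta$, $\sqrt K\ll\Delta\ll K$ | $(K/\Delta)\ln(\Delta^2/K)$ |
| $T=K$ | $\sqrt K\min_{y>0}(y+e^{-y^2}/y)\approx1.366\sqrt K$ |
| $T-K\gg\sqrt K$ | $K/(T-K)$ |

Most of the work concerns $T\le K+O(\sqrt K)$. The last row follows from an exact result: a single player, who does not know $T$, is minimax for every tail probability of the number of mistakes (Theorem 13).

Our adversary deals from a shuffled deck. It is related to the uniform allocation strategy for caching games studied by Csóka and Lidbetter [2]. One of our two players is the $K$-armed form of the conservative player in [4, Example 1]. The other borrows its update rule from reservoir sampling [6].

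## 2 Problem Setting

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$ and $(n)_b=n(n-1)\cdots(n-b+1)$. We set $\binom nb=0$ unless $0\le b\le n$.

Let $K\ge2$ and $T\ge1$. In round $t\in[T]$, the adversary fixes $\boldsymbol\ell_t\in[0,1]^K$, knowing all earlier rounds. The player selects an arm $I_t$ without seeing $\boldsymbol\ell_t$, and then observes and suffers $\ell_{t,I_t}$. Both sides may randomize. On every play, some arm must have loss $0$ in all rounds. Define
$$V=\inf_{\text{player}}\ \sup_{\text{adversary}}\ \mathbb E\sum_{t=1}^T\ell_{t,I_t},\qquad G=T-V,$$
$$D=\min\{T,K-1\}-V=G-(T-K+1)^+ .$$
Each bound below is achieved by one strategy against all opponents, so our results also hold with the infimum and supremum exchanged.

A round is a *mistake* if the player's loss is positive and a *success* otherwise. Let $M$ and $Z=T-M$ be the numbers of mistakes and successes. The player's total loss is at most $M$, with equality for $\{0,1\}$ losses. Our adversary uses only such losses, so the results hold for both loss ranges.

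An arm is *alive* in round $t$ if its losses in rounds $1,\dots,t$ are all $0$, and *dead* otherwise. A dead arm may show loss $0$ again. A *candidate* is an arm on which the player has made no mistake. Every alive arm is a candidate.

*Example 1.* Let $T\le K$, and let the adversary give loss $1$ in every round to all arms but one, chosen uniformly. A player who tries the arms in turn and keeps the lossless one has $\mathbb EZ=T(T+1)/(2K)$. At $T=K$, this adversary leaves a deficit of about $K/2$. To do better, it must keep spare alive arms, so that it can kill an arm the player has found. Spare arms also make successes more frequent, and the deficit comes from balancing these two effects.

## 3 Adversary's Strategy

The adversary Deck (Algorithm 1) uses labelled red and white cards, hidden from the player. An arm has loss $0$ exactly when it holds a white card. The parameter $b_t$ caps the number of white cards in round $t$.

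**Algorithm 1.** Deck$[b_1,\dots,b_T]$

```
parameter : integers b_1 ≥ ... ≥ b_T ≥ 1
initialize: shuffle K−1 red and b_1 white cards uniformly;
            put one on each arm; the other b_1−1 form the pile

for t = 1, ..., T do
    while more than b_t white cards are in play do
        Remove(the white card with the largest label)     // a discard
    give loss 0 to arms holding a white card, and 1 to all others
    observe the player's choice i
    if the deck is not exhausted then
        if arm i holds no card then i ← the first arm holding a card
        c ← the card on arm i                             // draw t
        if c is red then take c out of play, leaving arm i empty
        else if the pile is nonempty then Remove(c)
        else declare the deck exhausted        // no card moves again

Remove(c): take c out of play; unless c was the last card of the
           pile, move the last card of the pile into its place
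```

When $r$ red and $a$ white cards are in play, $r+1$ arms hold cards and the pile has $a-1$ cards. Hence some arm always holds a white card. An arm that is red or empty never becomes white. An arm that is white in round $T$ is therefore lossless, and the strategy is legal.

We use either constant caps or the solution of the following problem. Throughout, $k_t=K-t+1$ and $\Delta=K-T$.

*Problem 2.* Given $T\le K-1$, find for each $t\in[T]$ the least $b_t\in[k_t]$ that minimizes
$$\varphi_t(b)=\frac b{k_t}+\binom{T-t}{b}\Big/\binom{k_t}{b}.$$
We denote $\sum_{t=1}^T\varphi_t(b_t)$ by $H$.

With $n=T-t$ and $1\le b<k_t$, we have
$$k_t\bigl(\varphi_t(b+1)-\varphi_t(b)\bigr)=1-(\Delta+1)\binom nb\Big/\binom{n+\Delta}b .$$
The ratio of binomial coefficients is nonincreasing in $b$, nondecreasing in $n$, and zero at $b=n+1$. So $b_t$ is the least $b\ge1$ for which the right side is nonnegative, and $b_1\ge\dots\ge b_T$, as Algorithm 1 requires.

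*Example 3.* By this formula, $b_t=1$ exactly when $n\le1$, and $b_t\le2$ exactly when $n^2-3n+1\le\Delta$. The adversary thus gives up its spare arms as the end approaches.

## 4 Lower Loss Bound

**Lemma 4.** *Against any player, until the deck is exhausted, each draw is uniform over the cards in play, conditionally on the earlier draws.*

*Proof.* Fix the player's random bits. The earlier draws then determine the player's next choice, the cards in play and the occupied places. We show by induction that, given those draws, the assignment of cards to places is uniform.

This holds initially. A discard removes a card whose label is determined by the earlier draws. It maps the assignments of $N$ cards $N$-to-one onto the assignments of the other $N-1$ cards, so it preserves uniformity. Drawing a given card from a given place leaves the other cards uniform on the other places, and moving the last card of the pile only renames a place. □

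**Theorem 5.** *The following hold against every player.*

*(i) Let $a\ge\max\{1,T-K+1\}$ be an integer and $N=K-1+a$. Then Deck$[a,\dots,a]$ ensures*
$$\mathbb EZ\le\frac{Ta}N+\binom T{a+1}\Big/\binom Na,\qquad \Pr\{Z\ge a\}\le\binom Ta\Big/\binom Na .$$

*(ii) If $T\le K-1$, then Deck with the caps of Problem 2 ensures $\mathbb EZ\le H$.*

*Proof.* Let $W$ be the number of white cards drawn. Let $\tau$ be the round in which the deck is exhausted, with $\tau=\infty$ if there is none. Every success up to round $\tau$ draws a white card, so
$$Z\le W+(T-\tau)^+. \tag{1}$$

(i) There are no discards. By Lemma 4, the draws follow a uniformly random order of the $N\ge T$ cards until the last white card. Thus $\mathbb EW=Ta/N$, and $\Pr\{\tau\le t\}=\binom ta/\binom Na$ for $t\le T$. Summing over $t<T$ gives $\mathbb E(T-\tau)^+=\binom T{a+1}/\binom Na$. Finally, $Z\ge a$ implies $\tau\le T$.

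(ii) At draw $t$, at least $K-t$ red cards and between $1$ and $b_t$ white cards are in play. Hence $\mathbb EW\le\sum_t b_t/k_t$.

Suppose that $\tau\le T$. Let $u\le\tau$ be the last round in which exactly $b_u$ white cards are in play at the draw. Round $1$ has this property, so $u$ exists. There are no discards in rounds $u+1,\dots,\tau$. Moreover, draw $u$ is white: otherwise $u<\tau$, and round $u+1$ would also have the property because $b_{u+1}\le b_u$.

Consequently, if $u=t$ and $\tau\le t+y-1$, then all $b_t$ white cards are drawn within $y$ rounds, without discards, and the first is drawn in round $t$. There are $\binom{y-1}{b_t-1}$ choices for the set of rounds in which they are drawn. At least $k_t$ cards are in play at draw $t$, so by Lemma 4 each choice has probability at most $1/\binom{k_t}{b_t}$. Therefore
$$\mathbb E(T-\tau)^+\le\sum_{t=1}^T\sum_{y=1}^{T-t}\binom{y-1}{b_t-1}\Big/\binom{k_t}{b_t}=\sum_{t=1}^T\binom{T-t}{b_t}\Big/\binom{k_t}{b_t}.$$
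Now apply (1). □

Since $\binom Ta/\binom Na\le(T/N)^a$, part (i) gives
$$G\le a+\frac T{a+1}\Bigl(\frac T{K-1+a}\Bigr)^a\qquad\text{for } a\ge\max\{1,T-K+1\}. \tag{2}$$

**Corollary 6.** *For all $K$ and $T$, $D\le2\sqrt K$. If $T\ge K-1$, then also $D\le(K-1)/(T-K+3)$.*

*Proof.* For $T\le K-1$, take $a=\lfloor\sqrt K\rfloor$ in (2). The first claim extends to larger $T$ because $V$ is nondecreasing in $T$. For the second, take $a=T-K+2$ in Theorem 5(i). Then $N=T+1$ and
$$V\ge\frac{T(K-1)}{T+1}-\frac{(K-1)(K-2)}{(T+1)(a+1)}=K-1-\frac{K-1}{a+1}.\qquad\square$$

*Remark 7.* The lower bound of [4, Theorem 6] is
$$\sum_i\frac{T_i-1+\binom{K_i-1}{r_i-1}}{T_i-1+\binom{K_i}{r_i}},$$
where the period lengths $T_i$ sum to $T$, the integers $K_i$ decrease from $K$ to $1$, and $r_i=K_i-K_{i+1}\ge1$. The $i$th term is at most $r_i/K_i+\min\{1,T_i/K_i\}$. The first parts sum to at most $\ln K$. Splitting at $K_i=\sqrt T$ shows that the second parts sum to at most $2\sqrt T$. At $T=K$ that bound is therefore $O(\sqrt K)$, whereas Corollary 6 gives $K-O(\sqrt K)$.

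## 5 Player's Strategies

Neither of our players uses $T$. The player **Stay** orders the arms uniformly at random, plays each arm until it makes a mistake on it, and then moves to the next arm. The player **Reservoir** sometimes leaves a successful arm.

**Algorithm 2.** Reservoir

```
in round 1, and after every mistake:
    choose a candidate uniformly
after a success in round t, with k candidates:
    with probability t/(t+k), repeat the same arm
    otherwise, choose uniformly among all k candidates
```

*Example 8.* For $K=2$, as long as it has made no mistake, Reservoir switches arms after round $t$ with probability $1/(t+2)$.

## 6 Upper Loss Bound

We begin with Stay, facing an arbitrary adversary. *Phase $j$* consists of the rounds spent on the $j$th arm. For $j\le\min\{T,K\}$, let $A_j$ be the event that phase $j$ starts by round $T$. Let $\mathcal F_j$ be the history up to and including the first loss vector of phase $j$, but before the player's choice in that round. If the phase never starts, $\mathcal F_j$ is the whole history.

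On $A_j$, let $s_j\ge1$ be the number of arms alive in that round. They all lie among the $k_j$ unvisited arms. Let $Y_j\in[k_j]$ be the position of the last of them in the player's order of the unvisited arms. Let $X_j$ indicate that the first unvisited arm is alive, and put $\rho_j=s_j/k_j$. Outside $A_j$, put $X_j=\rho_j=0$.

**Lemma 9.** *The following hold for Stay.*

*(i) $\mathbb E[X_j\mid\mathcal F_j]=\rho_j$ and $Z\ge\sum_jX_j$. On $A_{j+1}$, $s_{j+1}\le s_j-X_j$.*

*(ii) On $A_j$, $Z\ge T-j+2-Y_j$, and $\Pr\{Y_j\le y\mid\mathcal F_j\}=\binom y{s_j}/\binom{k_j}{s_j}$ for $0\le y\le k_j$.*

*(iii) Outside $A_j$, $Z\ge T-j+1$.*

*Proof.* Given $\mathcal F_j$, the order of the unvisited arms is uniform, so the alive arms occupy a uniform $s_j$-subset of the positions. This gives both distributional statements. A phase with $X_j=1$ begins with a success, and its arm is dead by the next phase, which proves (i). The lossless arm is one of the $s_j$ alive arms, and Stay never moves past it. Hence $M\le(j-1)+(Y_j-1)$, which proves (ii). Outside $A_j$ we have $M\le j-1$, which proves (iii). □

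**Theorem 10.** *If $T\le K-1$, then Stay ensures $\mathbb EZ\ge H/(1+H)$. Consequently,*
$$\frac H{1+H}\le D\le H .$$

*Proof.* Let $C_t$ be the event that the first $t-1$ rounds are mistakes. On $C_t$, phase $t$ starts in round $t$. The events $C_t\cap\{X_t=1\}$ are disjoint. On the $t$th of them, $Z\ge1+(T-t+1-Y_t)^+$ by Lemma 9. Counting $s_t$-subsets that contain the first position gives, on $C_t$,
$$\mathbb E\bigl[X_t\bigl(1+(T-t+1-Y_t)^+\bigr)\bigm|\mathcal F_t\bigr]=\frac{s_t}{k_t}+\sum_{y=1}^{T-t}\binom{y-1}{s_t-1}\Big/\binom{k_t}{s_t}=\varphi_t(s_t).$$
Therefore
$$\mathbb EZ\ge\sum_t\Pr(C_t)\,\varphi_t(b_t)\ge\Pr\{Z=0\}\,H\ge(1-\mathbb EZ)H .$$
The upper bound on $D=G$ is Theorem 5(ii). □

We turn to Reservoir. Put $q_j=\binom{K-1}j/\binom{T+j}j$ for $j\ge0$.

**Theorem 11.** *Let $j\in[K-1]$ satisfy $a:=T-K+1+j\ge1$. Against every adversary, Reservoir ensures $\Pr\{M\le K-1-j\}\ge q_j$.*

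*Proof.* Extend the game beyond round $T$ with zero loss vectors, and stop just after the $a$th success. This happens by round $a+K-1$. If at least $j+1$ candidates remain at that time, then at most $a+K-1-j=T$ rounds have passed. In that case $Z\ge a$, that is, $M\le K-1-j$. We bound the probability of this event with a potential.

*The potential.* For integers $0\le d\le r\le n$ and $f\ge0$, let $p_i(r,d)=\binom di/\binom ri$ if $0\le i\le d$, and $p_i(r,d)=0$ otherwise. Define a polynomial in $z$ and a coefficient by
$$\Phi(n,r,d)=\sum_i\binom nip_i(r,d)z^i,\qquad\Psi(n,r,d,f)=[z^j]\ \Phi(n,r,d)(1+z)^f .$$

Suppose that $t$ rounds are complete and $k$ candidates remain. When the player is about to choose uniformly, the *pool* is the set of all candidates. After a success, and before the decision whether to repeat, the pool is the set of candidates other than the arm just played. Let $r$ be the size of the pool. Let $d$ be the number of its arms that are dead under the loss vectors fixed so far. The state is
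$$(n,r,d,f)=(t+r,\ r,\ d,\ k-1-d).$$
Here $f\ge0$ because some candidate is alive.

Clearly $\Psi$ is nondecreasing in $f$. With $w_i=\binom ni/\binom ri$, which is nondecreasing for $0\le i\le r$, we also have
$$\Psi(n,r,d,k-1-d)=\sum_{Q\subseteq[k-1],\ |Q|=j}w_{|Q\cap[d]|}. \tag{3}$$
So for fixed $n$, $r$ and $k$, the potential is nondecreasing in $d$.

*Three identities.* For $n=t+k$ and $0\le d\le k-1$,
$$\Phi(n,k,d)=\tfrac{k-d}k\,\Phi(n,k-1,d)+\tfrac dk\,\Phi(n,k-1,d-1), \tag{4}$$
$$\Phi(n-1,k-1,d)=\tfrac tn\,\Phi(n,k-1,d)+\tfrac kn\,\Phi(n,k,d), \tag{5}$$
$$(1+z)\,\Phi(n-1,k-1,d)=\tfrac tn\,\Phi(n,k-1,d)+\tfrac kn\,\Phi(n,k,d+1). \tag{6}$$
The last term of (4) is omitted when $d=0$. To verify these, write $p_i=p_i(k-1,d)$ and compare coefficients, using
$$k\,p_i(k,d)=(k-i)p_i,\qquad d\,p_i(k-1,d-1)=(d-i)p_i,$$
$$k\,p_i(k,d+1)=(k-i)p_i+i\,p_{i-1},$$
together with $(n-i)\binom ni=n\binom{n-1}i$ and $i\binom ni=n\binom{n-1}{i-1}$.

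*The potential is a submartingale.* There are four kinds of step. In the last three, $n=t+k$.

1. The adversary fixes a loss vector. This can only increase $d$, so (3) applies.
2. The player chooses uniformly in state $(n,k,d,f)$. An alive arm leads to $(n,k-1,d,f)$. A dead arm leads to $(n,k-1,d-1,f)$ if it shows a loss, and to $(n,k-1,d-1,f+1)$ otherwise. Apply (4) and monotonicity in $f$.
3. The player decides whether to repeat an alive arm in state $(n-1,k-1,d,f)$. Repeating leads to $(n,k-1,d,f)$. Declining leads to $(n,k,d,f)$, just before the uniform choice. Apply (5).
4. The player decides whether to repeat a dead arm in state $(n-1,k-1,d,f)$, where necessarily $f\ge1$. Repeating leads to $(n,k-1,d,f-1)$ if the arm shows a loss, and to $(n,k-1,d,f)$ otherwise. Declining leads to $(n,k,d+1,f-1)$. Apply (6) and monotonicity in $f$.

Initially $\Psi=\Psi(K,K,0,K-1)=\binom{K-1}j$. At the stopping time, $t=a+K-k$ and $r=k-1$, so $n=T+j$. By (3), the final potential is $0$ if $k\le j$, and at most $\binom{k-1}jw_j=\binom{T+j}j$ otherwise. Optional stopping gives $\Pr\{k\ge j+1\}\ge q_j$. □

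**Corollary 12.** *If $T\ge K-1$ and $U=(K-1)/(T-K+3)$, then*
$$U\Bigl(1-\frac{2(K-1)}{(T-K+3)^2}\Bigr)\le D\le U .$$

*Proof.* Let $S=\sum_{j\ge1}q_j$. Summing Theorem 11 over $j$ and using Corollary 6 gives $S\le D\le U$. Summing $(T+j)q_j=(K-j)q_{j-1}$ over $j\ge1$ gives
$$(T-K+1)S+2\sum_jjq_j=K-1 .$$
The ratios $q_j/q_{j-1}$ decrease until they reach zero, so $q_{i+j}\le q_iq_j$. Hence $\sum_jjq_j=\sum_{i\ge0}\sum_{j\ge1}q_{i+j}\le(1+S)S$. It follows that $K-1\le(T-K+3)S+2U^2$, which gives the lower bound. □

## 7 Minimax Loss

For tail probabilities, the bounds of Sects. 4 and 6 coincide.

**Theorem 13.** *For all $K\ge2$, $T\ge1$ and $1\le m\le\min\{T,K-1\}$,*
$$\min_{\text{player}}\ \max_{\text{adversary}}\ \Pr\{M\ge m\}=1-\binom{K-1}{K-m}\Big/\binom{T+K-m}{K-m}.$$
*Reservoir attains the minimum for all $T$ and $m$ simultaneously.*

*Proof.* Put $j=K-m$ and $a=T-m+1$, so that $M<m$ is equivalent to $Z\ge a$. Apply Theorems 5(i) and 11, noting that $\binom Ta/\binom{K-1+a}a=q_j$. □

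For the expected loss, define
$$\psi(x)=\inf_{y>x^+}\Bigl(y+\frac{e^{-y(y-x)}}y\Bigr),\qquad x\in\mathbb R .$$
The function being minimized is continuous and exceeds $x^+$, as do its limits at both ends of the interval. Hence $\psi(x)>x^+$.

**Theorem 14.** *Let $K\to\infty$ and $T=T(K)$.*

*(a) If $T\le K^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then*
$$D\sim\frac1K\sum_{n=0}^{T-1}\ \min_{b\in\{1,2,\dots\}}\Bigl(b+\frac{n^b}{K^{b-1}}\Bigr).$$

*(b) If $\ln T/\ln K\to1$ and $(K-T)/\sqrt K\to\infty$, then*
$$D\sim\ln\Bigl(\frac{(K-T)^2}K\Bigr)\int_0^{T/K}\frac{du}{(1-u)\ln(1/u)} .$$

*(c) If $(T-K)/\sqrt K\to x\in\mathbb R$, then $D\sim(\psi(x)-x^+)\sqrt K$.*

*(d) If $(T-K)/\sqrt K\to\infty$, then $D\sim K/(T-K)$.*

*Deck attains these values for the adversary. For the player, Stay attains them in (a)–(c) and Reservoir in (d).*

Every sequence of pairs $(K,T)$ with $K\to\infty$ has a subsequence in one of the four cases, so no range of horizons is left out.

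*Proof.* **(a)** Let $B=\lceil1/\varepsilon\rceil$. For $t\in[T]$, put $n=T-t$ and $k=k_t=(1+o(1))K$. Compare
$$k\varphi_t(b)=b+k\frac{(n)_b}{(k)_b}\qquad\text{and}\qquad b+\frac{n^b}{K^{b-1}} .$$
Both are at least $b$. At $b=B$, both are at most $B+K(T/K)^B\le B+1$. So both minima are attained at some $b\le B+1$.

For these $b$, we have $k/(k)_b=(1+o(1))K^{1-b}$. If $b=1$ or $n>K^{1/3}$, then $(n)_b=(1+o(1))n^b$. Otherwise the second terms of both expressions are $O(K^{-1/3})$. The ratio of the two minima therefore tends to $1$ uniformly in $t$, and $H$ is asymptotic to the stated sum. Since $H\le(B+1)T/\Delta\to0$, Theorem 10 gives $D\sim H$.

**(b)** Here $D=G$. Put
$$\Lambda=\ln\frac{\Delta^2}K\to\infty,\qquad L=\ln\frac KT\ge\frac\Delta K,\qquad h(n)=\frac1{(\Delta+n)\ln(1+\Delta/n)} .$$
The substitution $u=n/(\Delta+n)$ turns the integral in the statement into $J=\int_0^Th(n)\,dn$. It also gives $h(n)=\Delta^{-1}\int_0^1u^y\,dy$. Thus $h$ is increasing, and $h(\lambda n)\ge\lambda h(n)$ for $0<\lambda\le1$. As $h(T)=1/(KL)$,
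$$\frac T{2KL}\le J\le\frac T{KL}. \tag{7}$$
We must show that $G\sim\Lambda J$.

*Upper bound.* By passing to subsequences, assume that $T/K\to c\in[0,1]$.

Suppose that $c<1$, so that $\Lambda\sim\ln K$. For $n=T-t+1$, take $b=\lceil\ln K/\ln(1+\Delta/n)\rceil$. This is $O(\ln K)$, so it lies in $[k_t]$ for large $K$, and
$$\varphi_t(b)\le\frac b{k_t}+\Bigl(\frac n{k_t}\Bigr)^b\le h(n)\ln K+\frac2\Delta .$$
Hence $G\le H\le(J+h(T))\ln K+2T/\Delta$. By (7), $h(T)\le2J/T=o(J)$ and $T/\Delta=O(JL)=o(J\ln K)$, as required.

Suppose that $c=1$. Then $J\sim K/\Delta$, because $\Delta h(n)\le1$ and $\Delta h(n)\to1$ as $n/\Delta\to\infty$. Take $a=\lceil K\Lambda/\Delta\rceil$ in (2). Since $(T/K)^a\le e^{-\Lambda}=K/\Delta^2$,
$$G\le\frac{K\Lambda}\Delta+1+\frac K{\Lambda\Delta}\sim\Lambda J .$$

*Lower bound.* Fix $\delta\in(0,1)$, and let Stay face any adversary. We may assume that $\mathbb EZ\le\Lambda J$, which is at most $\Lambda T/(KL)$. We show that the adversary must then keep many arms alive.

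Consider a phase $j$ with $n=T-j+1\ge\delta T$, and put $k=k_j=\Delta+n$. All estimates below are uniform in $j$ and in the adversary. Lemma 9(iii) and Markov's inequality give
$$1-\Pr(A_j)\le\frac{\Lambda}{\delta KL}\le\frac\Lambda{\delta\Delta}=o(1).$$

Let $\sigma=(1-\delta)\Lambda/\ln(k/n)$, so that $\sigma\le\Lambda/L$. We have $\sigma/n=o(1)$, because $\Lambda\le\ln K$ and $TL\ge T\Delta/K\ge\sqrt K/2$ for large $K$. On $A_j\cap\{s_j=s\}$ with $s\le\sigma$, Lemma 9(ii) gives
$$\mathbb E[Z\mid\mathcal F_j]\ge\sum_{y=1}^n\frac{\binom ys}{\binom ks}=\frac{n+1}{s+1}\cdot\frac{\binom ns}{\binom ks}\ge\frac n{2s}\Bigl(1+\frac\Delta{n-s}\Bigr)^{-s}\ge\frac{\delta TL}{2\Lambda}\,e^{-(1-\delta/2)\Lambda}.$$
The last step holds for large $K$, since concavity gives $\ln(1+\frac\Delta{n-s})\le\frac n{n-s}\ln\frac kn$. Comparing with the assumed bound on $\mathbb EZ$, and using $KL^2\ge e^\Lambda$, we obtain
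$$\Pr(A_j\cap\{s_j\le\sigma\})\le\frac{2\Lambda^2e^{(1-\delta/2)\Lambda}}{\delta KL^2}\le\frac{2\Lambda^2}\delta e^{-\delta\Lambda/2}=o(1).$$
Thus $\mathbb E\rho_j\ge(1-o(1))\sigma/k=(1-o(1))(1-\delta)\Lambda h(n)$. By Lemma 9(i) and the monotonicity of $h$,
$$\mathbb EZ\ge(1-o(1))(1-\delta)\Lambda\sum_{\delta T\le n\le T}h(n)\ge(1-o(1))(1-\delta)^2\Lambda J .$$
Now let $\delta\to0$.

**(c)** It suffices to show that $G/\sqrt K\to\psi(x)$. For $y>x^+$, taking $a=\lceil y\sqrt K\rceil$ in (2) gives $\limsup G/\sqrt K\le y+e^{-y(y-x)}/y$. This proves the upper bound.

For the lower bound, fix $\delta\in(0,1)$ and put $m=\lfloor(1-\delta)K\rfloor$ and $k=K-m$. Let Stay face any adversary. We may assume that $\mathbb EZ\le\psi(x)\sqrt K$. Then $\Pr(A_{m+1})\to1$ by Lemma 9(iii).

We first show that a high density of alive arms in phase $m+1$ implies many earlier successes. On $A_{m+1}$, Lemma 9(i) gives, for $i\le m$,
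$$\rho_{i+1}-\rho_i\le-\frac{X_i-\rho_i}{K-i}.$$
Multiplying by $i$ and summing yields
$$m\rho_{m+1}\le\sum_{i=1}^mX_i-\Xi\le Z+|\Xi|,\qquad\text{where}\quad\Xi=\sum_{i=1}^m\frac K{K-i}(X_i-\rho_i).$$
The variable $\Xi$ is defined on the whole probability space and is a sum of martingale differences. Hence
$$\mathbb E\,\Xi^2\le\delta^{-2}\sum_i\mathbb E\rho_i\le\delta^{-2}\,\mathbb EZ,$$
and so $\mathbb E|\Xi|=O(K^{1/4})$.

On $A_{m+1}$, Lemma 9(ii) also gives $Z\ge T-K+(k-Y_{m+1})$. Therefore
$$\mathbb EZ+O(K^{1/4})\ge\Pr(A_{m+1})\,\mu,\qquad\mu=\min_{s\in[k]}\mathbb E\max\Bigl\{\frac{ms}k,\ T-K+R_s\Bigr\}, \tag{8}$$
where $R_s$ is a nonnegative integer variable with $\Pr\{R_s\ge r\}=\binom{k-r}s/\binom ks$ for $0\le r\le k$.

Choose a minimizing $s$ for each $K$. To bound $\liminf\mu/\sqrt K$, it suffices to consider subsequences on which $s\sqrt K/k\to y\in[0,\infty]$. If $y=\infty$, the first term of the maximum gives $\mu/\sqrt K\to\infty$. Otherwise $s=O(\sqrt K)$, and for each fixed $w>0$,
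$$\Pr\{R_s\ge w\sqrt K\}=\prod_{i=0}^{s-1}\Bigl(1-\frac{\lceil w\sqrt K\rceil}{k-i}\Bigr)\to e^{-yw}.$$
If $y=0$, this again gives $\mu/\sqrt K\to\infty$. If $0<y<\infty$, then $R_s/\sqrt K$ converges in distribution to $\eta/y$, where $\eta$ is exponential with mean $1$. Fatou's lemma gives
$$\liminf\frac\mu{\sqrt K}\ge\mathbb E\max\{(1-\delta)y,\ x+\eta/y\}\ge(1-\delta)\,\mathbb E\max\{y,\ x+\eta/y\}.$$
For $y\ge x$, the last expectation equals $y+e^{-y(y-x)}/y\ge\psi(x)$. For $y<x$, it equals $x+1/y\ge x+1/x\ge\psi(x)$. Substitute in (8) and let $\delta\to0$.

**(d)** This follows from Corollary 12. □

**Corollary 15.** *The asymptotic formulas in the table of Sect. 1 hold.*

*Proof.* For the first row, put $B=\lceil1/(1-\theta)\rceil$. Then $n^B/K^{B-1}\to0$ uniformly for $n<T$. For each $b<B$ and fixed $\delta>0$, $n^b/K^{b-1}\to\infty$ uniformly for $n\ge\delta T$. So the minima in Theorem 14(a) average to $B+o(1)$. The second and third rows are the cases $0<c<1$ and $c=1$ in the proof of (b). The fourth row is (c) with $x=0$, and the fifth is (d). □

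## 8 Concluding Remark

With one lossless arm, the minimax tail probabilities are now known exactly, and the deficit of the minimax loss is known to leading order at every horizon. We have not found an exact formula for the expected loss that covers all finite $K$ and $T$. Theorem 13 does not supply one, because different tails call for different decks. It would also be interesting to know whether one player who does not know $T$ can attain all four cases of Theorem 14.
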